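\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[super]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Black-Box Markov Chains and an Exponential Cost of Detailed
Balance: Application to Adaptive Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Monte Carlo rules that must be exact for every energy
function, and we measure cost by the number of energy evaluations. In
this setting detailed balance can be exponentially more expensive than
balance. We construct a rule for $n$ spins that satisfies balance exactly,
at polynomial expected cost per step, for every energy function. On a
specially constructed ensemble of energy functions, one step from any
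initial state gives a Boltzmann sample with exponentially small error. On
the same ensemble, any rule that satisfies detailed balance for every
energy function needs $2^{\Omega(n)}$ evaluations to leave a typical
state. The lower bound extends to sequential updating, skew detailed
balance, and tempering with fixed weights. A simpler example separates
exact from asymptotic balance.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Monte Carlo method may be justified by detailed balance, by the weaker
condition of balance,\cite{MD} or by balance that holds only in the limit
of a long run. Earl and Deem\cite{ED} argued for the last of these,
treating adaptive integration\cite{FSR} as a Markov chain of infinite
order. They concluded that detailed balance receives more weight than it
deserves. Convergence has since been proved for many adaptive
methods.\cite{FMP,BBM} Such results show that detailed balance can be given
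up. They do not say how much is lost by insisting on it.

The usual answer is that the loss is at most quadratic. Irreversible
methods can turn diffusive motion into ballistic
motion,\cite{DHN,TCV,BKW,Peters} and Chen, Lov\'asz, and Pak\cite{CLP}
showed that lifting a chain reduces its mixing time at best to about the
square root. Similar limits hold more generally.\cite{AST,EL} Let $A$ be a
transition matrix that preserves $\pi$, and let
\begin{equation}
A^*(x,y)=\frac{\pi(y)A(y,x)}{\pi(x)}
\label{eq:reverse}
\end{equation}
be its time reversal. Then $(A+A^*)/2$ satisfies detailed balance and has
the same conductance as $A$. By Cheeger's inequality, its relaxation time
is at most a constant times the square of the mixing time of $A$.

This argument produces a matrix, and it produces an algorithm only if
$A^*$ can be simulated. For the familiar methods it can: one reverses a
sweep or flips a velocity. If the forward move is itself the black box, it
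is unsurprising that the reverse may be hard to simulate, and such
separations are studied for quantum dynamics.\cite{Allen} In a Monte Carlo
simulation, however, the black box is the energy function $U$. Every
algorithm has the same access to it, and an algorithm must be correct
whatever $U$ turns out to be. We show that in this setting the quadratic
limit fails exponentially. We know of no earlier superpolynomial
separation of balance from detailed balance in this model.

The mechanism can be seen in a three-point version of the Metropolis rule.
We set the inverse temperature to one and write $w=e^{-U}$. Let $X$ be a
set of configurations. A \emph{table} assigns a pair $t(x,i)=(y,z)\in X^2$
to each $x\in X$ and $i\in\{1,\dots,D\}$. From $x$ we draw $i$ uniformly
and move to $y$ with probability
\begin{equation}
{\rm acc}(x\to y)=\frac{\min\{w(x),w(y),w(z)\}}{w(x)} \ .
\label{eq:acc}
\end{equation}
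Let $N(x,y,z)$ be the number of $i$ with $t(x,i)=(y,z)$. We call the table
\emph{conservative} if, for all $x,y,z$,
\begin{equation}
N(x,y,z)+N(x,z,y)=N(y,x,z)+N(z,x,y) \ .
\label{eq:cons}
\end{equation}
The accepted flow out of $x$ is
$D^{-1}\sum_{y,z}N(x,y,z)\min\{w(x),w(y),w(z)\}$. The accepted flow into
$x$ is the same sum with $N(y,x,z)$. Symmetrizing both sums in $y$ and $z$
shows that a conservative table gives balance for every $U$.

Eqn.\ \ref{eq:cons} holds if $N$ is invariant under exchange of its first
two arguments. The rule then satisfies detailed balance. It also holds if
$N$ is invariant under cyclic rotation. The flow then runs around cycles,
as in other irreversible updates,\cite{ST} and moving to $z$ instead of
$y$ reverses it. A mixture of the two kinds is still conservative. If the
entries are shuffled so that their kind cannot be recognized, however,
neither route to detailed balance remains, and we will prove that there is
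no other cheap route. The remaining difficulty is that the table must be
read from $U$, and an arbitrary $U$ supplies an arbitrary table. We
therefore store with the table a proof of Eqn.\ \ref{eq:cons} that can be
checked cheaply and that discloses nothing else.

In Sec.\ \ref{sec:theory} we state the separation, construct the balanced
rule, and prove the lower bound. In Sec.\ \ref{sec:application} we apply
the bound to methods with fixed importance sampling weights, and we
compare exact with asymptotic balance. Sec.\ \ref{sec:discussion}
describes the scope of the results.

\section{Theory}
\label{sec:theory}

Let $\Omega=\{0,1\}^n$, and let $\pi_U\propto e^{-U}$ for
$U:\Omega\to\mathbb{R}$. A \emph{rule} is a randomized procedure that
receives the current state, evaluates $U$ at adaptively chosen
configurations, and returns the next state. It retains nothing else
between steps. It may depend on $n$ and on the ensemble below, and only
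evaluations of $U$ are charged. An \emph{ensemble} is a probability
distribution on energy functions. We call a configuration of energy zero a
\emph{well}.

\begin{theorem}
\label{thm:main}
There are constants $a,C>0$ such that, for all large $n$, there are a rule
$A$ and an ensemble $\mathcal U_n$ of energy functions with values in
$\{0,2n,2n+1\}$, each with at least $2^{an}$ wells, for which the
following hold.
\begin{enumerate}
\item[(i)] For every $U:\Omega\to\mathbb{R}$, the rule $A$ satisfies
balance, $\pi_UA=\pi_U$, and converges to $\pi_U$. From every state, one
step uses at most $n^C$ evaluations in expectation.
\item[(ii)] For every $U$ in the support of $\mathcal U_n$ and every $x$,
\[
\|A(x,\cdot)-\pi_U\|_{\rm TV}\le3\cdot2^{-n} \ .
\]
\item[(iii)] Let $B$ be any rule that satisfies detailed balance for every
$U$. Draw $U$ from $\mathcal U_n$ and $x$ from $\pi_U$, and let one step
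of $B$ return $x'$. If $Q$ is the expected number of evaluations in this
step, then
\[
\PP(x'\ne x)\le C(1+Q)\,2^{-an} \ .
\]
\end{enumerate}
\end{theorem}

With $2^n$ evaluations one can draw an independent sample from $\pi_U$,
which is a reversible move. The separation is thus the largest possible,
up to the value of $a$. Part (iii) follows from a statement about replicas
and importance sampling weights.

\begin{theorem}
\label{thm:replica}
Let $r\ge1$, let $f:\mathbb{R}^r\to(0,\infty)$, and let $\mu_U$ be the
distribution on $\Omega^r$ proportional to $f(U(x_1),\dots,U(x_r))$. Let
$B$ be a rule on $\Omega^r$ that satisfies detailed balance with respect
to $\mu_U$ for every $U$. Draw $U$ from $\mathcal U_n$ and $Z$ from
$\mu_U$, and let one step return $Z'$ at expected cost $Q$. If $W(Z)$
denotes the set of wells occurring in $Z$, then
\[
\PP\big(W(Z')\ne W(Z)\big)\le Cr^3(1+Q)\,2^{-an} \ .
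\]
\end{theorem}

\paragraph{Parameters.}
Let $m=\lfloor a_0n\rfloor$, where $a_0$ is a small constant fixed below,
and put $K=4^m$ and $\epsilon=2^{-m}$. Choose a prime $p\in[K,2K]$, and
define
\[
G=\F_p^2,\qquad H=\mathbb{Z}/K^3\mathbb{Z},\qquad \Gamma=G\times H,\qquad
D=5(p-1)2^m|\Gamma|^2 \ .
\]
Let $X=\{0,1\}^\nu$, where $\nu$ is the least integer with
$2^\nu\ge K^2|\Gamma|$. We call the elements of $X$ \emph{names}. A table
on $X$ is a string of $M=2^{O(m)}$ bits, and Eqn.\ \ref{eq:cons} can be
checked by a circuit of size $2^{O(m)}$. All implied constants are
absolute.

\paragraph{Encoding the table.}
The following lemma combines known ideas. The colouring protocol is that
of Goldreich, Micali, and Wigderson.\cite{GMW} The use of locks and many
copies follows Kilian, Petrank, and Tardos,\cite{KPT} and zero-knowledge
proofs of proximity were developed by Ishai and Weiss.\cite{IW} Decoding
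along lines is due to Beaver and Feigenbaum,\cite{BF} and the hiding
property of polynomial extensions to Aaronson and Wigderson.\cite{AW} We
give a proof because we need these properties together.

\begin{lemma}
\label{lem:code}
There is a randomized encoding of conservative tables as bit strings of a
fixed length $2^{O(m)}$. For each $\eta\in(0,1)$ there are a randomized
test and a randomized decoder, each reading ${\rm poly}(m,\log(1/\eta))$
bits of a string, with the following properties.
\begin{enumerate}
\item[(a)] An encoding of $t$ always passes the test, and the decoder
always returns the requested bit of $t$.
\item[(b)] If a string passes with probability greater than $\eta$, there
is a conservative table each bit of which is returned by the decoder with
probability at least $1-\eta$.
\item[(c)] A single simulator can answer queries to the encoding of any
conservative $t$, reading at most $i$ bits of $t$ during the first $i$
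queries. For any adaptive strategy with at most $K$ queries, the real and
simulated transcripts are within $O(1/K)$ in total variation.
\end{enumerate}
\end{lemma}

We use the PCP theorem in the form of an assignment tester, as proved in
Section 9 of Dinur's paper,\cite{Dinur} with its bounded constraints
written as clauses. There is a constant $\gamma_0>0$ such that every
satisfiable circuit has an associated 3-CNF formula of polynomial size, in
the input variables and auxiliary variables, with two properties. Every
accepted input extends to a satisfying assignment. Every assignment whose
input part has relative Hamming distance $d$ from the set of accepted
inputs violates at least a fraction $\gamma_0d$ of the clauses.

\begin{proof}
\emph{Step 1: a polynomial.} Let $v=\lceil\log M/\log m\rceil$. Let $\F$
be the smallest field of order $2^b>2mv$, and fix $I\subset\F$ with
$|I|=m$. Write $t$ on the grid $I^v$, padded with zeros. Choose $P$
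uniformly among the polynomials on $\F^v$ that extend $t$ and have degree
at most $2(m-1)$ in each variable. The first part of the encoding, called
the \emph{word}, lists all values of $P$. It has $b|\F|^v=2^{O(m)}$ bits,
since $v=O(m/\log m)$ and $|\F|=O(m^2)$. A word is \emph{valid} if it
arises in this way from a conservative table. Validity can be checked by a
circuit of size $2^{O(m)}$.

To decode at $z\in I^v$, choose $d\in\F^v$ uniformly, read the word at
$z+\lambda d$ for $2mv$ distinct nonzero $\lambda$, and interpolate to
$\lambda=0$. Each point read is uniform. Suppose that the word is within
relative distance $\rho=1/(8mvb)$ of a valid word. At most a fraction
$b\rho$ of its field values are then wrong, so the error probability is at
most $1/4$. Majority voting reduces it to $\eta$.

We next show that $i$ values of $P$ can be simulated from $i$ bits of $t$.
Consider evaluation at a point as a linear functional on the polynomials
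of degree less than $m$ in each variable. For $S\subset\F^v$, let $J(S)$
be the set of grid points whose functionals lie in the span of those of
$S$. The grid functionals are independent, so $|J(S)|\le|S|$, and $J(S)$
increases with $S$. For a grid point $z\notin J(S)$, some such polynomial
$u_z$ vanishes on $S$ and equals one at $z$. Let $\delta_z$ be the
Lagrange polynomial of $z$ on the grid. If $t$ and $t'$ agree on $J(S)$,
then adding
\[
\sum_{z\notin J(S)}(t'_z-t_z)\,u_z\delta_z
\]
maps the extensions of $t$ bijectively to those of $t'$ and changes no
value on $S$. Hence the law of $P|_S$ depends only on $t|_{J(S)}$. Each
new value can therefore be drawn from its exact conditional law after
reading $t$ on the current $J(S)$.

\emph{Step 2: a colouring.} Apply the assignment tester to the circuit for
validity, and then apply the standard reduction from 3-SAT to 3-colouring.
The graph has a vertex for each variable and a vertex marked
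\textsc{true}. Any colouring defines an assignment, in which a variable is
true when its vertex has the colour of \textsc{true}. Every satisfying
assignment comes from a proper colouring. Each clause has a bounded set of
edges that, if properly coloured, force that clause to hold.

A random \emph{challenge} is chosen as follows. With probability $1/2$,
choose a uniform clause and a uniform edge from its set, and require the
two endpoints to have different colours. Otherwise choose a uniform bit of
the word, and require its vertex to have the colour of \textsc{true}
exactly when the bit is one. Every challenge thus requires two colours to
be equal or to be different, and the requirement depends on at most one
bit of the word.

For a valid word, some colouring meets all challenges. Suppose instead
that the word has distance greater than $\rho$ from all valid words. For
any colouring, the input part of its assignment has distance at least
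$\rho/2$ either from the word or from all valid words. In both cases the
colouring fails a random challenge with probability at least $\gamma\rho$,
for a constant $\gamma>0$.

\emph{Step 3: locks.} Put $R=K^3$ and $[R]=\{1,\dots,R\}$. A \emph{lock}
is a function $h:[R]\to[R]$. Its value is $0$ if its image has at least
$2R/3$ elements, and $1$ otherwise. A \emph{key} is a function
$k:[R]\to[R]$. To check a claimed value, choose $i\in[R]$ uniformly. For
the claim $0$, require $k(h(i))=i$. For the claim $1$, require $k(i)\ne i$
and $h(k(i))=h(i)$.

A false claim passes with probability at most $2/3$, whatever the key.
Indeed, at most $|{\rm im}\,h|$ indices pass the first check, and at most
$2(R-|{\rm im}\,h|)$ pass the second. To lock the bit $0$, we take a
uniform permutation and its inverse. To lock the bit $1$, we take a
uniform two-to-one function and the map exchanging the two points of each
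fibre. Without the key, both kinds of lock return uniform distinct values
until a collision is seen. Thus $i$ queries distinguish them with
advantage $O(i^2/R)$. Longer strings are locked bit by bit, independently.

\emph{Step 4: the encoding and the test.} Fix a colouring that meets all
challenges. For each challenge $c$, choose an independent uniform
permutation $j_c$ of $[R]$. The encoding consists of the word, $R$
\emph{copies}, and one \emph{envelope} for each pair $(c,s)$ with
$s\in[R]$.
\begin{itemize}
\item Copy $j$ holds the colouring in locks, with the three colours
relabelled by an independent uniform permutation. For every $c$, it also
holds the number $j_c^{-1}(j)$ in locks.
\item Envelope $(c,s)$ holds the number $j=j_c(s)$ and the two colours of
copy $j$ that $c$ asks about. It also holds the keys in copy $j$ for these
colours and for the number $j_c^{-1}(j)=s$.
\end{itemize}
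The total length is $2^{O(m)}$.

One round of the test draws a challenge $c$ and a uniform $s$, and reads
$j$ and the two colours from the envelope. It checks that the colours meet
the challenge. It then uses the keys to check that copy $j$ holds these
colours and holds the number $s$ for $c$. The lock checks are repeated so
that, if any claim is false, they all pass with probability at most
$\gamma\rho/2$. Property (a) is immediate.

In an arbitrary string, the values of the locks define a colouring for
each $j$ and a number $s_c(j)$ for each $c$ and $j$. Here we read an
unused bit pattern as a fixed colour. If a round passes with all claims
true, then $s=s_c(j)$ for some $j$ whose colouring meets $c$. The number
of such $s$ is at most the number of such $j$. If the word has distance
greater than $\rho$ from all valid words, averaging over $c$ bounds the
probability of passing a round by $1-\gamma\rho+\gamma\rho/2$. We repeat
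$O(\rho^{-1}\log(2/\eta))$ rounds and require all to pass. Together with
Step 1, this proves (b).

\emph{Step 5: the simulator.} We may reveal a whole envelope, together
with the locks that it opens, when one of its bits is first queried. Call
a copy \emph{touched} if it has been queried or has been named in a
revealed envelope. Stop the interaction if a new envelope names a copy
that is already touched.

A lock first queried without its key is never opened before stopping.
Condition on all locked values, and replace each such lock by an
independent uniform permutation. By Step 3, this changes the law of the
stopped interaction by $O(K^2/R)$.

In the modified interaction, the permutations $j_c$ and the relabellings
of the colours are seen only through envelopes. A new envelope $(c,s)$
therefore names a copy that is uniform among those not yet named for $c$.
The total probability of stopping is $O(K^2/R)$. If the copy is untouched,
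its two revealed colours are uniform among the pairs that meet $c$. These
colours, and the locks and keys for them and for $s$, can be generated
from at most one bit of the word. Each query thus needs at most one value
of $P$, which Step 1 simulates. Since $K^2/R=1/K$, this proves (c).
\end{proof}

\paragraph{The balanced rule.}
Identify the names with distinct configurations whose first bit is $0$.
For $\alpha\in\{0,1\}^{n-2}$, say that \emph{cell} $\alpha$ holds the bit
$1$ if $U(1\alpha1)>U(1\alpha0)$, and $0$ otherwise. We read the first
$\nu$ cells as a name $e$, called the \emph{entry}, and the following
cells as a string for Lemma \ref{lem:code}. We fix $a_0$ small enough that
the names and the string fit. These definitions make sense for every $U$,
and reading a cell costs two evaluations.

The \emph{entry move} takes $x\ne e$ to $e$ with probability
$\min\{1,2^{-n}w(e)/w(x)\}$. From $e$, it proposes a uniform $y\in\Omega$
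and accepts with probability $\min\{1,2^nw(y)/w(e)\}$. The flow between
$x$ and $e$ is $\min\{w(x),2^{-n}w(e)\}$ in both directions, so this move
preserves $\pi_U$.

The \emph{table move} $T$ runs the test of Lemma \ref{lem:code} with
$\eta=4^{-n}/(2\nu)$. If the test fails, or if $x$ is not a name, it stays
at $x$. Otherwise it draws $i$, decodes the $2\nu$ bits of $t(x,i)$ with
fresh randomness, and applies Eqn.\ \ref{eq:acc}.

The probability $\theta$ of passing the test does not depend on $x$. If
$\theta\le\eta$, let $T_0$ be the identity. Otherwise, let $T_0$ be the
move that applies Eqn.\ \ref{eq:acc} with probability $\theta$, using the
conservative table of Lemma \ref{lem:code}(b). In both cases $T_0$
satisfies balance. From each $x$, the moves $T$ and $T_0$ make the same
proposal except with probability $4^{-n}$. Even an erroneous proposal of
$y$ is accepted with probability at most $w(y)/w(x)$. Hence, for all $x$
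and $y$,
\[
w(x)T(x,y)\le w(x)T_0(x,y)+4^{-n}w(y) \ .
\]
Summing over $x$ gives $\pi_UT\le(1+2^{-n})\pi_U$. It follows that
\begin{equation}
\chi_U=2^n\left[\pi_U-(1-2^{-n})\,\pi_UT\right]
\label{eq:residual}
\end{equation}
is a probability distribution.

One step of $A$ begins with the entry move. With probability $1-2^{-n}$ it
then performs the table move. With probability $2^{-n}$ it instead
evaluates $U$ everywhere and draws from $\chi_U$. By Eqn.\
\ref{eq:residual}, $A$ satisfies balance exactly. The exhaustive branch
adds one evaluation to the expected cost, and the rest of the cost is
polynomial in $n$. Finally, $A(x,\cdot)\ge2^{-n}\chi_U$ for all $x$, so
Doeblin's criterion gives convergence. This proves Theorem
\ref{thm:main}(i).

\paragraph{Two ensembles.}
Give the elements of $\Gamma$ distinct names by a uniformly random
injection. These names will be the wells, and we identify them with
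$\Gamma$. Write $g(x)\in G$ for the first component of a well $x$. The
entry is the well $0\in\Gamma$.

For each well $x$ we specify a list of $D$ pairs of wells. The row
$t(x,\cdot)$ is this list in a uniformly random order, independently for
each $x$. For any other name, $t(x,i)=(x,x)$. In every list that we use, a
uniformly chosen pair $(y,z)$ has its two $H$-components uniform on $H^2$
and independent of $(g(y),g(z))$. A list is therefore specified by the law
of $(g(y),g(z))$, which will depend only on $g(x)$.

In the \emph{uniform} table, $(g(y),g(z))$ is uniform on $G^2$. The count
$N$ is then constant on triples of wells, so the table is conservative.

In the \emph{mixed} table, $g(y)=g(z)=g(x)$ with probability
$1-\epsilon$. With probability $\epsilon$,
\[
g(y)=g(x)+k_1u,\qquad g(z)=g(x)+k_2u \ ,
\]
where $u$ is uniform on the parabola
$\Lambda=\{(s,s^2):s\in\F_p,\ s\ne0\}$ and $(k_1,k_2)$ is an independent
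uniform choice from the five items
\begin{equation}
(1,2),\quad(1,-1),\quad(-2,-1);\qquad(1,2),\quad(-1,1) \ .
\label{eq:five}
\end{equation}
Our choice of $D$ makes all multiplicities integers. The first three items
describe the rotations of the triple $(g,g+u,g+2u)$, so their contribution
to $N$ is invariant under rotation. The last two describe this triple and
its image under exchange of the first two places, so their contribution is
invariant under exchange. The remaining contribution is fully symmetric.
The mixed table is therefore conservative. The essential feature of Eqn.\
\ref{eq:five} is that
\begin{equation}
\EE\,{\rm sign}(k_1)=\EE\,{\rm sign}(k_2)=\tfrac15 \ .
\label{eq:sign}
\end{equation}

From either table we form an energy function. Write the entry and a random
encoding of the table in the cells, followed by zeros. Give the two
configurations of each cell the energies $2n$ and $2n+1$, in the order
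that represents its bit. Give the wells energy $0$ and all remaining
configurations energy $2n$. The uniform table defines the ensemble
$\mathcal U_n$. The mixed ensemble is needed only for the lower bound.

The number of configurations at each energy is the same for all members of
both ensembles. Each of the two upper levels contains at least a quarter
of $\Omega$. Together they have probability at most
$2^n\exp(-2n)\le2^{-n}$ under $\pi_U$.

For $U$ in the support of $\mathcal U_n$, the entry move ends at a well
with probability at least $1-2^{-n}$, from any start. From a well, the
table move passes the test, accepts its proposal, and returns an exactly
uniform well. The exhaustive branch and the weight of the upper levels
each add at most $2^{-n}$ to the error. This proves Theorem
\ref{thm:main}(ii).

\paragraph{What a short computation sees.}
Consider an explorer who knows the name of the entry and makes at most $K$
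requests. A request may ask for a uniformly random well, ask whether a
given name is a well, or ask for a pair $t(x,i)$.

In the \emph{free model}, a name that the explorer mentions without having
received it as a well is declared not to be a well. A request for a random
well is answered with a new name. A request for an unread pair at a known
well is answered with two new names. New names are uniform among those not
yet mentioned, and repeated questions receive consistent answers. The
wells seen form a forest. Its roots are the entry and the random wells,
and the members of a pair $t(x,i)$ are children of $x$.

Only after the interaction do we assign $G$-components. The entry receives
$0$, and the other roots receive independent uniform values. Each pair of
children receives an independent draw from the law specified by the
parent's list. The interaction itself does not depend on the lists.

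\begin{lemma}
\label{lem:forest}
The joint law of the interaction and the $G$-components of the wells seen
is within $O(1/K)$ in total variation of its law in the free model.
\end{lemma}

\begin{proof}
Reading new places of a row samples its list without replacement. Sampling
with replacement instead changes the law by $O(K^2/D)$. The $H$-components
of the wells produced are then independent and uniform, independently of
their $G$-components. They are distinct and nonzero except with
probability $O(K^2/|H|)$, and in that case all wells produced are new.
Reveal the random injection of names only as it is needed. A new well then
receives a uniform unmentioned name. An unmentioned name proposed by the
explorer is a well with probability at most $|\Gamma|/(2^\nu-3K-1)$.
Summed over the requests, these errors are $O(1/K)$.
\end{proof}

\paragraph{An antisymmetric observable.}
The points $ku$, with $k\in\{\pm1,\pm2\}$ and $u\in\Lambda$, are nonzero
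and distinct. Indeed, the ratio of the two coordinates determines $u$, and
hence $k$. Define $\varphi(ku)={\rm sign}(k)$, and set $\varphi=0$
elsewhere on $G$. Then $\varphi$ is odd.

\begin{lemma}
\label{lem:drift}
In the free model with the mixed lists, condition on the interaction. If
$y$ lies $\ell$ generations below $x$, then
\[
\EE\,\varphi\big(g(y)-g(x)\big)\ge
\frac{\ell\epsilon(1-\epsilon)^{\ell-1}}{5}-\frac{9}{p-1} \ .
\]
\end{lemma}

\begin{proof}
The difference is a sum of $\ell$ independent increments. Each is zero
with probability $1-\epsilon$. Otherwise it is $k_1u$ or $k_2u$, according
to the member of the pair through which the path runs. If all increments
vanish, then $\varphi=0$. If exactly one is nonzero, the conditional mean
of $\varphi$ is $1/5$ by Eqn.\ \ref{eq:sign}.

Suppose that at least two are nonzero. Condition on everything except the
parameters $s,s'$ of the first two, whose sum is
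$k(s,s^2)+k'(s',s'^2)$. Each value of this sum arises from at most two
pairs with $s\ne s'$. If $k+k'\ne0$, eliminating $s'$ gives a quadratic in
$s$ with leading coefficient $k(k+k')/k'\ne0$. If $k+k'=0$, the sum
determines $s-s'$ and $s+s'$. The support of $\varphi$ has $4(p-1)$
points, and $s=s'$ has probability $1/(p-1)$. The conditional probability
that $\varphi\ne0$ is therefore at most $9/(p-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:replica}]
The vector of energies of $Z$ has the same law for every member of both
ensembles. Given this vector, the replicas are independent and uniform on
their energy levels. We can therefore generate $Z$ by one procedure for
both ensembles. We draw the vector of energies, request a random well for
each zero, and obtain each other replica by rejection sampling from
$\Omega$. We then run $B$ and evaluate $U$ at the $r$ outputs.

Let $\tau$ count all evaluations and requests for random wells in this
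experiment. Write $\PP_{\rm u}$ and $\PP_{\rm m}$ for its law in the
uniform and mixed ensembles. Then $\EE_{\rm u}\tau\le\kappa$, where
$\kappa=Q+5r$.

Stop the experiment if $\tau$ would exceed $K$. Conditionally on the names
and the table, Lemma \ref{lem:code}(c) lets us replace the encoding by the
simulator. The experiment and the simulator together form an explorer, to
which Lemma \ref{lem:forest} applies. Let $\PP_0$ denote the resulting
free model, with $G$-components assigned by the mixed lists. The stopped
experiment has the same law under $\PP_{\rm u}$, $\PP_{\rm m}$, and
$\PP_0$, up to $O(1/K)$. For $\PP_{\rm m}$ and $\PP_0$, this remains true
when the $G$-components of the wells in $Z$ and $Z'$ are included. In
particular,
\begin{equation}
\PP_{\rm m}(\tau>K)\le\PP_{\rm u}(\tau>K)+O(1/K)=O(\kappa/K) \ .
\label{eq:long}
\end{equation}

Under $\PP_0$, the roots of the forest are the entry and the wells of $Z$.
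Every well of $Z'$ lies in the forest, at depth at most $\tau$. Let $E_1$
be the event that $\tau\le2^m$ and some well of $Z'$ lies in the tree of
the entry. Let $E_2$ be the event that $\tau\le2^m$ and some well of $Z'$
lies in another tree and is not its root.

Detailed balance implies that $Z'$ has law $\mu_U$. Under $\PP_{\rm m}$,
it therefore contains a well with $g=0$ with probability at most $r/p^2$.
Under $\PP_0$, given an interaction in $E_1$, this happens with
probability at least $(1-\epsilon)^{2^m}\ge1/4$. Hence
\begin{equation}
\PP_0(E_1)=O(r/K) \ .
\label{eq:E1}
\end{equation}

To bound $E_2$, define
\[
\Phi(Z,Z')=\sum_{x\in W(Z)}\ \sum_{y\in W(Z')}
\varphi\big(g(y)-g(x)\big) \ .
\]
This function changes sign when $Z$ and $Z'$ are exchanged, and
$|\Phi|\le r^2$. Detailed balance for each member of the mixed ensemble
gives $\EE_{\rm m}\Phi=0$. By Eqn.\ \ref{eq:long},
\begin{equation}
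\EE_0[\Phi;\ \tau\le K]=O(r^2\kappa/K) \ .
\label{eq:zero}
\end{equation}

Now condition on a completed interaction in the free model. If $y$ is not
in the tree of $x$, then $g(x)$ is uniform and independent of $g(y)$, so
the corresponding term of $\Phi$ has mean zero. There are at most $r$
other terms, and Lemma \ref{lem:drift} applies to each. The first term of
its bound is never negative, and it is at least $\epsilon/20$ when
$1\le\ell\le2^m$. Thus
\[
\EE_0[\Phi;\ \tau\le K]\ge\frac{\epsilon}{20}\,\PP_0(E_2)-\frac{9r}{p-1}\ .
\]
Since $\epsilon K=2^m$, comparison with Eqn.\ \ref{eq:zero} gives
\begin{equation}
\PP_0(E_2)=O(r^2\kappa\,2^{-m}) \ .
\label{eq:E2}
\end{equation}

Returning to the uniform ensemble, Eqns.\ \ref{eq:E1} and \ref{eq:E2}
yield
\begin{align*}
\PP_{\rm u}\big(W(Z')\not\subset W(Z)\big)
&\le\PP_{\rm u}(\tau>2^m)+\PP_0(E_1)+\PP_0(E_2)+O(1/K)\\
&=O(r^2\kappa\,2^{-m}) \ .
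\end{align*}
By detailed balance, the event $W(Z)\not\subset W(Z')$ has the same
probability. The theorem follows with $a=a_0$.
\end{proof}

Take $r=1$ and $f(U)=e^{-U}$. If $x'\ne x$, then either $W$ changes or $x$
is not a well, and the latter has probability at most $2^{-n}$. This
proves Theorem \ref{thm:main}(iii).

\section{Application to Adaptive Monte Carlo}
\label{sec:application}

Many methods violate detailed balance only through the order of their
moves or through an auxiliary variable. Let the state be $(Z,\xi)$, where
$Z$ has the equilibrium law $\mu_U$ of Theorem \ref{thm:replica}. Suppose
that the conditional law of $\xi$ is a fixed function of $Z$ and its $r$
energies. A move satisfies \emph{skew detailed balance} if, for a fixed
involution $S$, the equilibrium transition $(Z,\xi)\to(Z',\xi')$ has the
same law as $(Z',S\xi')\to(Z,S\xi)$. Taking $S$ to be the identity gives
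detailed balance.

\begin{corollary}
\label{cor:skew}
Consider a fixed sequence of $L$ moves, each of which preserves the joint
equilibrium and satisfies skew detailed balance for every $U$. Draw $U$
from $\mathcal U_n$, start in equilibrium, and let $Q$ be the expected
total number of evaluations. The probability that $W(Z)$ ever changes is
at most $Cr^3[(r+1)L+Q]\,2^{-an}$.
\end{corollary}

\begin{proof}
For each move, form a rule on $\Omega^r$ that draws $\xi$ from its
conditional law, applies the move, and discards $\xi'$. This rule
satisfies detailed balance and uses at most $r$ further evaluations. Each
move of the run starts in equilibrium, so Theorem \ref{thm:replica} and a
union bound apply.
\end{proof}

The corollary covers sequential sweeps of reversible updates and lifted
chains with skew detailed balance. It also covers parallel tempering,
simulated tempering, and multicanonical sampling with any weights fixed in
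advance, even weights based on the exact density of states. With
polynomially many replicas, all of these need exponentially many moves or
evaluations on $\mathcal U_n$, whereas $A$ needs one step.

We now allow the rule to remember its history, so that the chain has
infinite order, and we require balance only asymptotically. This gives a
second exponential gain. The reason is much simpler, because a condition
at infinite time does not restrict the early part of a run.

\begin{theorem}
\label{thm:asymptotic}
For all large $n$, there are an ensemble $\mathcal V_n$ and a
history-dependent method with at most $n^C$ evaluations per step, with the
following properties. For every $U$, the method satisfies balance from
some step on and converges to $\pi_U$. For $U$ in the support of
$\mathcal V_n$, every step has law within $2\cdot2^{-n}$ of $\pi_U$ in
total variation, conditionally on the past. In contrast, every rule that
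satisfies balance for every $U$ obeys the bound of Theorem
\ref{thm:main}(iii) on $\mathcal V_n$.
\end{theorem}

\begin{proof}
Define $\mathcal V_n$ like $\mathcal U_n$, but write the uniform table in
the cells without encoding it. During each of its first $2^n$ steps, the
method makes the entry move and then, if it is at a name, applies Eqn.\
\ref{eq:acc} with the table as read. It also evaluates and stores the
energy of the next configuration in a fixed enumeration of $\Omega$. From
then on it knows $U$ and draws from $\pi_U$. The accuracy on
$\mathcal V_n$ follows as in Theorem \ref{thm:main}(ii).

For the lower bound, compare with the unencoded table whose lists have
$g(y)=g(z)=0$ always. Run the experiment from the proof of Theorem
\ref{thm:replica}, with $r=1$. Balance implies that the output is a well
with $g=0$ with probability at most $p^{-2}$. In the free model for these
lists, every well seen other than the initial state has $g=0$. By Lemma
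\ref{lem:forest}, the probability in the free model of finishing within
$K$ requests at a different well is therefore $O(1/K)$. The same lemma
transfers this bound to $\mathcal V_n$. There, a longer run has
probability at most $(Q+5)/K$, and an output that is not a well has
probability at most $2^{-n}$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The quadratic comparison between reversible and irreversible chains holds
for transition matrices but not for the number of energy evaluations. For
each member of $\mathcal U_n$ a fast reversible chain exists. No cheap
rule can realize it while remaining reversible on the mixed ensemble,
which it cannot distinguish from $\mathcal U_n$. In particular, any rule
that implements the time reversal of $A$, Eqn.\ \ref{eq:reverse}, for
every $U$ has exponential expected cost on $\mathcal U_n$. Otherwise
$(A+A^*)/2$ would contradict Theorem \ref{thm:main}(iii).

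The results have definite limits. The energy functions are built for the
purpose, and we claim no such gain for a particular molecular or lattice
model. Only evaluations of the energy are counted. The cost of $A$ is
polynomial in expectation, with an exhaustive correction that occurs with
probability $2^{-n}$. We do not know whether the separation survives if
exact balance must be combined with a polynomial bound on every execution.

Some restriction on the auxiliary variable in Corollary \ref{cor:skew} is
also necessary. One could keep a pair $(x,y)$ with law $\pi_U(x)A(x,y)$
and redraw $y$ from $A(x,\cdot)$. This move is reversible and refreshes
$y$, although the pair never equilibrates because $x$ stays fixed.

Within the black-box model, the judgment of Earl and Deem takes a precise
form. Passing from detailed balance to balance can save an exponential
factor, and so can passing from balance to asymptotic balance. The first
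saving requires no loss of exactness at any step or for any energy
function.

\end{document}
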